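# Learning Intersections of Half-spaces in Quasi-polynomial Time over Smoothed Light-tailed Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that learns an intersection of $k$ half-spaces in $\mathbf R^n$ to error $\epsilon$ in time $(nk/\epsilon)^{O(\log(k/\epsilon))}$, when the examples come from an arbitrary unknown subgaussian distribution that is perturbed, before labeling, by Gaussian noise of constant variance. The same algorithm takes quasi-polynomial time over mixtures with subexponential tails and any number of components. The components may be logconcave distributions with covariances bounded below, or product distributions on the hypercube with marginals bounded away from 0 and 1. The time stays quasi-polynomial if the density is increased by polynomial factors. The output is an intersection of $O(k\log(1/\epsilon))$ half-spaces. These results follow from a single bound, governed by the Gaussian width of the duals of non-negligible sets of examples.

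## 1 Introduction

We study the problem of learning a polyhedron with $k$ facets in $n$ dimensions from random labeled examples. Our interest is in the range where $k$ and the inverse error $1/\epsilon$ are both polynomial in $n$.

For which distributions is this tractable? Without assumptions it appears to be very hard. Statistical query algorithms need time $2^{\tilde\Omega(\sqrt n)}$ for $\sqrt n$ half-spaces with an inverse polynomial margin [18], and there are lower bounds based on lattice problems [23]. Patel and Vempala [21] recently achieved time $2^{\tilde O(\sqrt n)}$ under a mild margin condition, following the work of Alman, Patel and Servedio [1] on constant $k$.

More is known for special distributions. Blum and Kannan [5] treated the uniform distribution on the ball. Vempala [24] treated *non-concentrated* distributions, whose density is within a factor $p$ of uniform, in time exponential in $k$. He asked for a better dependence on $k$ and $\epsilon$, and for an algorithm on the hypercube. Time $n^{\log k/\epsilon^{O(1)}}$ was later obtained for the Gaussian [17, 25] and for the uniform distribution on the hypercube [13]. For a related problem with positive and unlabeled examples and a Gaussian reference measure, Diakonikolas, Iakovidis, Kane and Ma [7] show that the right exponent of $n$ is $\Theta(\log(k/\epsilon))$.

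A much weaker assumption is that the data are *smoothed*: they come from an arbitrary light-tailed distribution, plus a little independent noise. The algorithms known for this model [14, 6] have an exponent that grows at least polynomially in $1/\epsilon$. For $k=n$ and $\epsilon=1/n$, the best earlier bound that we know of is the $2^{\tilde O(\sqrt n)}$ of [21].

Our algorithm has three features.

- **It is quasi-polynomial over smoothed distributions.** For any subgaussian distribution perturbed by $N(0,\sigma^2I)$, it takes time $(nk/\sigma\epsilon)^{O(\log(k/\epsilon)/\sigma^2)}$. In the example above, with $\sigma$ constant, this is $n^{O(\log n)}$.
- **It handles mixtures without learning them.** The mixture must have subexponential tails, but the number of components is unrestricted. The components may be logconcave with covariance at least $\sigma^2I$, or product distributions on $\{-1,1\}^n$ with marginals in $[\sigma,1-\sigma]$. The density may also be increased by any factor up to $p$. The time is $\exp(\mathrm{poly}(\log(nkp/\epsilon)/\sigma))$. The non-concentrated distributions of [24] and the uniform distribution on the hypercube are special cases with one component.
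- **Its output is short.** It reports $O(k\log(1/\epsilon))$ half-spaces. The target half-spaces need not be homogeneous.

The algorithm is not fully polynomial, so it does not settle that question of [24].

The approach comes from [24], which measures the difficulty of the problem by the *dimension* of the dual of the positive region, and probes this dual by projecting it onto random directions. We measure the difficulty by the *mean length* of such a projection. For each distribution above, take any set $X$ of non-negligible probability, and consider the unit vectors $z$ with $z\cdot x\le B$ on all of $X$. These vectors may span $\mathbf R^n$. However, for polylogarithmic $B$ and $1/\sigma$, their Gaussian width is only polylogarithmic. This property survives mixing.

The obstacle is that the dual of a finite *sample* is not thin in this sense, since it contains a large ball of overfitted vectors. We therefore lift the dual to a convex set of moment tensors, by the sum-of-squares method. Each point of the lifted dual defines a convex set that contains the sample. These sets have small VC-dimension, so they have large probability, and their duals are thin. We show that thinness forces the tensors to have large norm. The shortest point of the lifted dual is then correlated with *every* valid vector $z$, and a random contraction of it has a fair chance of pointing towards $z$. A short random walk with such steps reaches any given facet.

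Several ingredients are borrowed. Working near the current hyperplane is the localization of [2]. Random walks along guessed directions appear in [8, 9], and [9] detects a one-sided cutoff of a Gaussian through Hermite moments. Those arguments compare the data with a known Gaussian, which we do not have. Minimizing a norm over pseudo-distributions comes from list-decodable regression [15, 22], and rounding by random contraction is adapted from [3]. The greedy pruning is from [24].

Section 2.1 gives the properties of the sample. Sections 2.2 and 2.3 analyze one step of the walk, and Section 2.4 analyzes the whole algorithm. Section 2.5 verifies the hypotheses for the distributions above.

### 1.1 Preliminaries

Throughout, $n\ge2$ and $0<\epsilon\le1/2$. Examples are drawn from a distribution $\mathcal D$, and are positive exactly when they lie in
$$P=\{x: w_i\cdot x\le t_i,\ i=1,\dots,k\},\qquad |w_i|=1 .$$
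As in [21], we use a soft margin. We say that the target has *soft margin* $\rho$ if the negative examples with $w_i\cdot x\le t_i+\rho$ for all $i$ have probability at most $\epsilon/16$.

We write $B_n$ for the unit ball and $g$ for a standard Gaussian vector. For $\Omega\subseteq B_n$, put
$$h_\Omega(x)=\sup_{v\in\Omega\cup\{0\}}v\cdot x,\qquad \omega(\Omega)=\mathsf E\,h_\Omega(g).$$
The function $h_\Omega$ is nonnegative, convex and 1-Lipschitz. The *width* $\omega(\Omega)$ is half the mean projection length of $\Omega\cup\{0\}$ along $g$.

**Definition.** $\mathcal D$ is *$(\alpha,B,W)$-spread* if

- (i) $\mathcal D(|v\cdot x|>B)\le\alpha$ for every unit vector $v$, and
- (ii) every $\Omega\subseteq B_n$ with $\mathcal D(h_\Omega(x)\le B)\ge\alpha$ has $\omega(\Omega)\le W$.

A distribution is *subgaussian* if there is a point $x_0$ such that $\mathsf P[|v\cdot(x-x_0)|>s]\le2e^{-(s/K)^2}$ for all unit $v$ and all $s>0$. It is *subexponential* if the same holds with the bound $2e^{-s/K}$. Here $K$ is a fixed constant, on which the $O(\cdot)$ notation may depend. We write $\mathcal D\le p\nu$ if $\mathcal D(A)\le p\,\nu(A)$ for every measurable set $A$.

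Tensors carry the Frobenius norm. Running times count arithmetic operations. We suppress a factor polynomial in $\log(2+\max|x|/B)$, where the maximum is over the sample. It arises from the ellipsoid method and is negligible for subexponential distributions.

### 1.2 The Algorithm

The algorithm is given $k$, $\epsilon$, $B$, $W\ge1$ and $\rho\in(0,B]$. Put
$$k_1=\lceil k\ln(8/\epsilon)\rceil,\qquad \alpha=\frac{\epsilon}{32k_1}.$$
Let $d$ be the least multiple of 4 with $d\ge6000W^2$, and let $R$ be the set of even integers in $(d/2,d]$. Let $c>0$ be the absolute constant of Lemma 4. Put $\gamma_i=(1+c^2)^{-i/2}$, and let $I$ be the least index with $\gamma_I\le\rho/2B$.

The *lifted dual* of a finite set $X$ consists of linear functionals $\Lambda$ on the polynomials of degree at most $2d+2$ in a variable $z\in\mathbf R^n$. They must satisfy
$$
\begin{aligned}
&\Lambda(1)=1,\qquad \Lambda(|z|^d)\ge\tfrac12,\\
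&\Lambda(f^2)\ge0 &&\text{for }\deg f\le d+1,\\
&\Lambda\big(f^2(1-|z|^2)\big)\ge0 &&\text{for }\deg f\le d,\\
&\Lambda\big(f^2(B-z\cdot x)\big)\ge0 &&\text{for }\deg f\le d,\ x\in X.
\end{aligned}
$$
These are semidefinite constraints. If $z^*$ is a unit vector with $z^*\cdot x\le B$ on $X$, then evaluation at $z^*$ satisfies them. Define
$$T_r(\Lambda)=\Lambda\big(|z|^{d-r}z^{\otimes r}\big)\quad(r\in R),\qquad F(\Lambda)=\sum_{r\in R}\|T_r(\Lambda)\|^2 .$$

1. **Draw a sample.** Take $m$ labeled examples, with $m$ as in Lemma 2, and put $b=\lfloor2\alpha m\rfloor+1$. If fewer than $b$ are positive, output the empty set. Otherwise set $u_0=0$ and perform Steps 2–4 for $i=0,\dots,I$. We call this a *walk*.

2. **Record a half-space.** Let $X_i$ consist of the $b$ positive examples with the largest values of $u_i\cdot x$, breaking ties arbitrarily. Let $\theta_i$ be the least of these values. Record the half-space $u_i\cdot x\le\theta_i$.

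3. **Lift the dual.** Find a point $\Lambda$ of the lifted dual of $X_i$ that minimizes $F$ to within $2^{-12d}$.

4. **Sample a direction.** Choose $r\in R$ uniformly, and independent standard Gaussian vectors $g_1,\dots,g_{r-1}$. Let $v$ be the unit vector along $T_r(\Lambda)(g_1,\dots,g_{r-1},\cdot)$. If this vector vanishes or Step 3 fails, let $v=0$. With equal probabilities, set $u_{i+1}=u_i$ or $u_{i+1}=u_i+c\gamma_{i+1}v$.

5. **Repeat and prune.** Run $e^{O(dI)}\log(2k)$ independent walks on the same sample. Then, $k_1$ times, select the recorded half-space that excludes the most negative examples not yet excluded. Output the intersection of the selected half-spaces.

## 2 Analysis

The general guarantee is the following.

**Theorem 1** *Suppose that $\mathcal D$ is $(\alpha,B,W)$-spread, with $\alpha$ as above and $W\ge1$, and that the target has soft margin $\rho\le B$. With probability at least $9/10$, the algorithm outputs an intersection of at most $k_1$ half-spaces with error at most $\epsilon$. The running time and the number of examples are at most*
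$$(nB/\rho)^{O(W^2)}\,\mathrm{poly}(k/\epsilon).$$

In the next theorem no margin is assumed, and in parts (b)–(d) the distribution $\nu$ is unknown to the learner.

**Theorem 2** *Let $p\ge1$ and $0<\sigma\le1/2$ be given, let $L=\log(2kp/\epsilon)$, and suppose $\mathcal D\le p\nu$. With probability at least $3/4$, any intersection of $k$ half-spaces can be learned over $\mathcal D$ to error $\epsilon$, by an intersection of at most $k_1$ half-spaces, within the following times.*

*(a) $(nkp/\epsilon)^{O(L)}$, if $\nu$ is uniform on the unit ball.*

*(b) $(nkp/\sigma\epsilon)^{O(L/\sigma^2)}$, if $\nu$ is the law of $y+\sigma g$, where $y$ is subgaussian and independent of $g$.*

*(c) $\exp\big(\sigma^{-2}\log^{O(1)}(nkp/\sigma\epsilon)\big)$, if $\nu$ is subexponential and is a mixture of logconcave distributions, each with covariance $\succeq\sigma^2I$.*

*(d) $\exp\big(O(\sigma^{-3}L^3\log^2n)\big)$, if $\nu$ is subexponential and is a mixture of product distributions on $\{-1,1\}^n$, in each of which every coordinate takes either value with probability at least $\sigma$.*

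The mixtures may be infinite. The confidence can be raised to $1-\delta$ by the usual repetition and testing.

Every distribution on $B_n$ is $(\alpha,1,\sqrt n)$-spread. By [18], statistical query algorithms therefore need time $2^{\tilde\Omega(W)}$ in the setting of Theorem 1. The same instances explain the tail assumption in (b). Without it, one could magnify a hard instance until the noise had no effect on the labels.

### 2.1 A large sample of examples

To a point $\Lambda$ of a lifted dual we attach the set
$$\Omega_\Lambda=\{\Lambda(f^2z):\ \deg f\le d,\ \Lambda(f^2)\le1\}\subseteq\mathbf R^n .$$
Condition (ii) will be applied to this set.

**Lemma 1** *We have $\Omega_\Lambda\subseteq B_n$. Moreover, for $s\ge0$ and $x\in\mathbf R^n$,*
$$h_{\Omega_\Lambda}(x)\le s\iff\Lambda\big(f^2(s-z\cdot x)\big)\ge0\ \text{ for all } f\text{ with }\deg f\le d. \tag{1}$$

**Proof.** For a unit vector $v$, the polynomial $|z|^2-(v\cdot z)^2$ is a sum of squares of linear forms. By the Cauchy–Schwarz inequality,
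$$\Lambda(f^2\,v\cdot z)^2\le\Lambda(f^2)\,\Lambda\big(f^2(v\cdot z)^2\big)\le\Lambda(f^2)\,\Lambda(f^2|z|^2)\le\Lambda(f^2)^2 .$$
Thus $|\Lambda(f^2z)|\le\Lambda(f^2)$, which gives the first claim. It also shows that the inequality on the right of (1) is trivial when $\Lambda(f^2)=0$. Every other $f$ can be scaled so that $\Lambda(f^2)=1$, and (1) follows. $\square$

**Lemma 2** *For a suitable $m=n^{O(d)}\mathrm{poly}(k/\epsilon)$, the following hold with probability at least $19/20$.*

1. *For every unit vector $v$, at most $2\alpha m$ examples have $|v\cdot x|>B$.*
2. *If $X$ is any set of $b$ examples and $\Lambda$ is in its lifted dual, then $\omega(\Omega_\Lambda)\le W$.*
3. *For every intersection of at most $k_1$ half-spaces, the true and empirical errors differ by at most $\alpha$.*

**Proof.** By (1), the set $K_\Lambda=\{x:h_{\Omega_\Lambda}(x)\le B\}$ has the form $\{x:M_0+\sum_ix_iM_i\succeq0\}$, with symmetric matrices of order $N=\binom{n+d}{d}$. Sets of this form have at most $(n+1)N^2$ real parameters. Membership is decided by the signs of at most $2^N$ principal minors, each of degree at most $2N$.

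A class with $a$ real parameters, defined by a Boolean formula in $s$ polynomial inequalities of degree $D$, has VC-dimension $O(a\log(2sD))$ [11]. So our class has VC-dimension $O(nN^3)$. Intersections of at most $k_1$ half-spaces have VC-dimension $O(nk_1\log k_1)$, and so do their symmetric differences with $P$.

By the VC theorem, we can choose $m$ so that, with probability $19/20$, every set in these classes has empirical frequency within $\alpha$ of its probability. This gives claim 3 and, together with (i), claim 1. For claim 2, note that $K_\Lambda\supseteq X$ by (1). Hence $\mathcal D(K_\Lambda)\ge b/m-\alpha\ge\alpha$, and (ii) applies. $\square$

Until the end of Section 2.4 we fix a sample with these properties.

### 2.2 A thin dual has large moments

If $z$ were spread over very many directions, then the moments of $z\cdot g$ would be nearly Gaussian for most fixed $g$. Small width says instead that $z\cdot g$ is bounded for many $g$. The next lemma makes this conflict quantitative.

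**Lemma 3** *If $\Lambda$ lies in a lifted dual and $\omega(\Omega_\Lambda)\le W$, then $F(\Lambda)\ge32^{-d}$.*

**Proof.** We first construct a univariate polynomial that has Gaussian mean 1, is tiny near the origin, and has no other Hermite components of low degree.

For even $j$, let $e_j(y)=y^j/(j-1)!!$. This polynomial has Gaussian mean 1, and its squared Gaussian $L^2$ norm is $\binom{2j}{j}/\binom{j}{j/2}\le4^j$. Let $\mathcal L=y\frac{d}{dy}-\frac{d^2}{dy^2}$. The orthonormal Hermite polynomials $H_r$ satisfy $\mathcal LH_r=rH_r$, and a direct calculation gives $\mathcal Le_j=j(e_j-e_{j-2})$. Put
$$\psi=\prod_{i=1}^{d/4}\Big(1-\frac{\mathcal L}{2i}\Big)\,e_d .$$

In the basis $(e_j)$, the $i$th factor lowers the least index by at most 2. It multiplies the sum of the absolute values of the coefficients by at most $1+d/i$. Hence
$$\psi=\sum_{j\text{ even},\ d/2\le j\le d}c_je_j,\qquad \sum_j|c_j|\le\binom{5d/4}{d/4}\le(5e)^{d/4}\le2^d. \tag{2}$$
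In the Hermite basis, the product preserves the constant term and removes the degrees $2,4,\dots,d/2$. By (2), the norm of $\psi$ is at most $4^d$. Hence
$$\psi=1+\sum_{r\in R}a_rH_r,\qquad\sum_ra_r^2\le16^d. \tag{3}$$

Since $\psi$ is even and has degree at most $d$, the expression $|z|^d\psi(z\cdot g/|z|)$ is a polynomial in $z$. Let $q(g)$ be its image under $\Lambda$.

We recall the standard Hermite tensors $\mathbf H_r$. They satisfy $|z|^rH_r(z\cdot g/|z|)=\langle\mathbf H_r(g),z^{\otimes r}\rangle$. The map $T\mapsto\langle\mathbf H_r(g),T\rangle$ is an isometry from symmetric tensors into Gaussian $L^2$, and different orders have orthogonal images. By (3),
$$q(g)=\Lambda(|z|^d)+\sum_{r\in R}a_r\langle\mathbf H_r(g),T_r(\Lambda)\rangle .$$
Therefore
$$\mathsf E\,q\ge\tfrac12,\qquad\mathrm{Var}\,q\le16^dF(\Lambda). \tag{4}$$

Now let $s=4W$. By Markov's inequality, with probability at least $1/2$ both $h_{\Omega_\Lambda}(g)$ and $h_{\Omega_\Lambda}(-g)$ are at most $s$. Fix such a $g$ and write $\ell=z\cdot g$. By (1), $\Lambda(f^2(s\pm\ell))\ge0$ whenever $\deg f\le d$. The identity
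$$2s(s^2-\ell^2)=(s-\ell)^2(s+\ell)+(s+\ell)^2(s-\ell)$$
then gives $\Lambda(f^2\ell^2)\le s^2\Lambda(f^2)$ whenever $\deg f<d$.

Even powers of $|z|$ are sums of squares. Applying the last inequality and $\Lambda(f^2|z|^2)\le\Lambda(f^2)$ repeatedly, we get
$$0\le\Lambda(\ell^j|z|^{d-j})\le s^j\qquad\text{for even }j\le d .$$
Since $(j-1)!!\ge(j/2)!\ge(j/2e)^{j/2}$, the expansion (2) yields
$$|q(g)|\le2^d\Big(\frac{4es^2}{d}\Big)^{d/4}=\Big(\frac{1024\,eW^2}{d}\Big)^{d/4}\le\frac14 .$$

So with probability at least $1/2$, $q$ is at least $1/4$ below its mean, and $\mathrm{Var}\,q\ge1/32$. By (4), $F(\Lambda)\ge16^{-d}/32\ge32^{-d}$. $\square$

### 2.3 Sampling the lifted dual

**Lemma 4** *There are absolute constants $c,C>0$ with the following property. Let $T\ne0$ be a symmetric tensor of order $r\ge2$, and let $z^*$ be a unit vector with $\langle T,(z^*)^{\otimes r}\rangle\ge2^{-12r}\|T\|$. Then, with probability at least $e^{-Cr}$, the vector $y=T(g_1,\dots,g_{r-1},\cdot)$ is nonzero and satisfies $y\cdot z^*\ge c|y|$.*

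**Proof.** Let $A=2^{12}$, and scale $T$ so that $\|T\|=1$. Insert $z^*$ in $r-j$ slots of $T$, restrict the other $j$ slots to the orthogonal complement of $z^*$, and let $\beta_j$ be the squared norm of the result. Then
$$\sum_{j=0}^r\binom rj\beta_j=1,\qquad\beta_0\ge A^{-2r}.$$

Condition on the event that $A^2\le|g_i\cdot z^*|\le A^2+1$ for all $i$, which has probability $e^{-O(r)}$. In an orthonormal basis beginning with $z^*$, the coordinates of the $g_i$ remain independent and symmetric. The first coordinate of each has variance $\lambda\in[A^4,(A^2+1)^2]$, and the others have variance 1. Every fourth moment is at most three times the squared variance.

Write $y=Yz^*+Z$ with $Z\perp z^*$. Distinct multilinear monomials are orthogonal, so
$$\mathsf E\,Y^2=\sum_{j=0}^{r-1}\binom{r-1}{j}\lambda^{r-1-j}\beta_j,\qquad
\mathsf E\,|Z|^2=\sum_{j=1}^{r}\binom{r-1}{j-1}\lambda^{r-j}\beta_j .$$
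For $j\le r/2$ we have $\binom{r-1}{j-1}\le\binom{r-1}{j}$, so these terms contribute at most $\lambda\mathsf EY^2$ to the second sum. The remaining terms contribute at most
$$\lambda^{r/2}\le\lambda^rA^{-2r}\le\lambda^r\beta_0\le\lambda\,\mathsf EY^2 .$$
Thus $\mathsf E|Z|^2\le2\lambda\,\mathsf EY^2$.

Let $G$ be the event that $4\lambda Y^2>|Z|^2$. Bonami's lemma [20, Chapter 9] gives $\mathsf EY^4\le9^{r}(\mathsf EY^2)^2$ for a multilinear polynomial of degree at most $r$ in variables of this kind. Hence
$$\tfrac12\mathsf EY^2\le\mathsf E\Big[Y^2-\frac{|Z|^2}{4\lambda}\Big]\le\mathsf E[Y^2\mathbf 1_G]\le3^r\,\mathsf EY^2\,\sqrt{\mathsf P[G]},$$
and so $\mathsf P[G]\ge9^{-r}/4$. On $G$ we have $|Y|>|y|/\sqrt{1+4\lambda}$. Replacing $g_1$ by $-g_1$ shows that $Y>0$ on half of $G$. $\square$

**Lemma 5** *Suppose that $z^*$ is a unit vector with $z^*\cdot x\le B$ for all $x\in X_i$. Then Step 3 can be carried out in time $\mathrm{poly}(n^d,m)$, and Step 4 gives $v\cdot z^*\ge c$ with probability $e^{-O(d)}$.*

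**Proof.** The constraints and the Cauchy–Schwarz inequality imply that $|\Lambda|\le1$ on every monomial. So the lifted dual is compact.

To find an interior point, let $\eta=\min(1,B/\max_{x\in X_i}|x|)/(2\sqrt n)$. Mix the point mass at $z^*$, with weight $2/3$, and the uniform distribution on $[-\eta,\eta]^n$, with weight $1/3$. On this cube, $1-|z|^2\ge3/4$ and $B-z\cdot x\ge B/2$ for all $x\in X_i$. The moment matrix of the cube has least eigenvalue at least $\eta^{2d+2}2^{-\mathrm{poly}(n^d)}$. So within the hyperplane $\Lambda(1)=1$, the lifted dual contains a ball of radius $\eta^{\mathrm{poly}(n^d)}$.

The ellipsoid method [12] therefore finds an exactly feasible point of the required accuracy in the stated time. Step 3 is declared to fail if it finds no feasible point in this time.

Regard $T=(T_r)_{r\in R}$ as a single vector. Let $T^*$ be its value at an exact minimizer of $F$, and let $Z^*=((z^*)^{\otimes r})_{r\in R}$. Then $T^*$ is the shortest point of a convex set that contains $Z^*$. By Lemmas 2 and 3,
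$$\langle T^*,Z^*\rangle\ge\|T^*\|^2\ge32^{-d}.$$
For the same reason, the computed point satisfies $\|T-T^*\|^2\le\|T\|^2-\|T^*\|^2\le2^{-12d}$.

As $\|Z^*\|^2=|R|=d/4$, we get $\langle T,Z^*\rangle\ge32^{-d}/2$ and $\|T\|\le d$. So for some $r\in R$ we have $T_r\neq0$ and
$$\langle T_r,(z^*)^{\otimes r}\rangle\ge\frac{2\cdot32^{-d}}{d}\ge64^{-d}\|T_r\|\ge2^{-12r}\|T_r\| .$$
Step 4 picks this $r$ with probability $4/d$, and Lemma 4 applies. $\square$

### 2.4 The walk and the pruning

Fix a target half-space $w\cdot x\le t$. Call a half-space *good* for it if it contains at most $2\alpha m$ of the examples with $w\cdot x>t+\rho$.

**Lemma 6** *A walk records a good half-space with probability $e^{-O(dI)}$.*

**Proof.** Suppose that $\Delta=|w-u_i|\le\gamma_i$, as is the case for $i=0$. Call an example *typical* if $|(w-u_i)\cdot x|\le B\Delta$. By Lemma 2, at most $2\alpha m$ examples are not typical. In particular, $X_i$ contains a typical example. That example is positive, so
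$$\theta_i\le t+B\Delta. \tag{5}$$

Suppose first that $\theta_i\le t+\rho-B\Delta$. Then every typical $x$ with $w\cdot x>t+\rho$ has $u_i\cdot x>\theta_i$. So the half-space recorded at step $i$ is good.

Otherwise $\theta_i>t+\rho-B\Delta$. With (5) this gives $2B\Delta>\rho$, so $\Delta>0$ and $i<I$. Let $z^*=(w-u_i)/\Delta$. Every $x\in X_i$ satisfies
$$z^*\cdot x\le\frac{t-\theta_i}{\Delta}\le B .$$

If $\Delta\le\gamma_{i+1}$, then the walk stays in place with probability $1/2$, and $|w-u_{i+1}|\le\gamma_{i+1}$. If $\Delta>\gamma_{i+1}$, then by Lemma 5, with probability $e^{-O(d)}$, it moves along a unit vector $v$ with $v\cdot z^*\ge c$. In that case
$$|w-u_{i+1}|^2\le\Delta^2-2c^2\gamma_{i+1}\Delta+c^2\gamma_{i+1}^2\le\gamma_i^2-c^2\gamma_{i+1}^2=\gamma_{i+1}^2 .$$

So at each step either a good half-space is recorded, or the bound $|w-u_i|\le\gamma_i$ passes to the next step with conditional probability $e^{-O(d)}$. The second alternative cannot occur at $i=I$. $\square$

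**Proof of Theorem 1.** If Step 1 outputs the empty set, its error is at most $3\alpha$ by Lemma 2. Otherwise, by Lemma 6, with probability at least $19/20$ the walks record a good half-space for each of the $k$ targets.

Let $S$ be the set of negative examples excluded by at least one of these $k$ good half-spaces. Apply claim 3 of Lemma 2 to the polyhedron $\{w_i\cdot x\le t_i+\rho\text{ for all }i\}$. It shows that at most $(\epsilon/16+\alpha)m$ negative examples lie within the margin. So $S$ misses at most $(\epsilon/16+\alpha+2\alpha k)m$ negative examples.

If the greedy procedure has excluded $a<|S|$ negative examples, then one of the $k$ good half-spaces excludes at least $(|S|-a)/k$ more. After $k_1$ rounds the procedure has therefore excluded at least
$$\big(1-(1-1/k)^{k_1}\big)|S|\ge|S|-\epsilon m/8$$
negative examples. Each recorded half-space excludes at most $b-1\le2\alpha m$ positive examples. So the empirical error is at most
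$$2\alpha k_1+\frac{\epsilon}{16}+\alpha+2\alpha k+\frac\epsilon8\le\frac\epsilon2,$$
and the true error is at most $\epsilon$.

The bound on the time follows from $d=O(W^2)$ and $I=O(\log(2B/\rho))$. $\square$

### 2.5 Smoothed distributions and mixtures

The center of a component of a light-tailed mixture can be at distance $\sqrt n$ from the origin. One component may then say nothing about many of the vectors in $\Omega$. However, each fixed vector is controlled by most components, and this is enough.

**Lemma 7** *Let $\beta=\alpha/p$. Let $\nu$ be a mixture with $\nu(|v\cdot x|>B)\le\beta/40$ for all unit $v$. Suppose that, for every component $\mu$, we have $\omega(\Omega)\le W/2$ whenever $\Omega\subseteq B_n$ satisfies*
$$\mu(h_\Omega\le B)\ge\beta/2\quad\text{and}\quad\mu(|v\cdot x|>B)\le\tfrac1{10}\ \text{ for all }v\in\Omega. \tag{6}$$
*Then every $\mathcal D\le p\nu$ is $(\alpha,B,W)$-spread.*

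**Proof.** Condition (i) is immediate. For (ii), suppose that $\mathcal D(h_\Omega\le B)\ge\alpha$. Passing to a dense subset, we may assume that $\Omega$ is countable.

We have $\nu(h_\Omega\le B)\ge\beta$. So the components with $\mu(h_\Omega\le B)\ge\beta/2$ have total weight at least $\beta/2$. Draw $\mu$ from among these, in proportion to their weights, and put
$$\Omega_\mu=\{v\in\Omega:\mu(|v\cdot x|>B)\le1/10\}.$$
This set satisfies (6), so $\omega(\Omega_\mu)\le W/2$.

For a fixed $v\in\Omega$, Markov's inequality shows that the components with $\mu(|v\cdot x|>B)>1/10$ have total weight at most $\beta/4$. Thus $v\in\Omega_\mu$ with probability at least $1/2$. It follows that $\mathsf E_\mu h_{\Omega_\mu}(g)\ge h_\Omega(g)/2$ for every $g$. Averaging over $g$ gives $\omega(\Omega)\le W$. $\square$

On the hypercube we must also supply a margin. The idea of obtaining anti-concentration from an extremal choice of weights is due to Diakonikolas and Servedio [10].

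**Lemma 8** *Let $0<\eta<1$ and $r=\lceil\ln(1/\eta)/\sigma\rceil$. There is a $\rho=n^{-O(r)}$ such that every half-space $H$ of $\{-1,1\}^n$ has a representation $w\cdot x\le t$, with $|w|=1$, satisfying*
$$\mu(|w\cdot x-t|\le\rho)\le\eta$$
*for every product distribution $\mu$ with marginals in $[\sigma,1-\sigma]$.*

**Proof.** The claim is trivial if $H$ is empty or is the whole cube. Otherwise, consider the pairs $(a,\tau)$ such that $a\cdot x-\tau\le-1$ on $H$ and $a\cdot x-\tau\ge1$ on the rest of the cube. They form a nonempty polyhedron that contains no line. Let $(a,\tau)$ be a vertex. Then $a\ne0$, and there are $n+1$ points $x^{(j)}$ with $|a\cdot x^{(j)}-\tau|=1$ for which the vectors $(x^{(j)},-1)$ are linearly independent.

Suppose that $\mu(|a\cdot x-\tau|\le\Delta)>\eta$ for some $\Delta$. Necessarily $\Delta\ge1$. Let $J\subseteq\{1,\dots,n\}$ be maximal such that every nontrivial $\{-1,0,1\}$-combination of $(a_i)_{i\in J}$ exceeds $\Delta$ in absolute value.

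Once the coordinates outside $J$ are fixed, at most one choice of those in $J$ gives $|a\cdot x-\tau|\le\Delta$. Hence $(1-\sigma)^{|J|}>\eta$, and so $|J|<r$.

By maximality, $a=Ma_J+e$, where $\|e\|_\infty\le\Delta$, the entries of $M$ lie in $\{-1,0,1\}$, and the rows of $M$ indexed by $J$ form the identity. Therefore
$$|(M^Tx^{(j)})\cdot a_J-\tau|\le1+n\Delta\qquad\text{for all }j .$$
The integer matrix with rows $(M^Tx^{(j)},-1)$ has entries of absolute value at most $n$, and it has full column rank $|J|+1\le\min(r,n+1)$. Cramer's rule gives $\|a_J\|_\infty\le n^{O(r)}\Delta$, and hence $|a|\le n^{O(r)}\Delta$.

So $\Delta/|a|\ge n^{-O(r)}$, and $(w,t)=(a,\tau)/|a|$ is the required representation. $\square$

**Proof of Theorem 2.** We use the following known facts about a 1-Lipschitz function $\Phi$ of a random vector $\xi$.

- If $\xi$ is standard Gaussian or uniform on $\sqrt nB_n$, then $\mathsf P[|\Phi-\mathsf E\Phi|>s]\le2e^{-\Omega(s^2)}$. The same holds if $\xi$ has independent coordinates in $[-1,1]$ and $\Phi$ is convex. See [26, Chapter 5].
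- If $\xi$ is isotropic and logconcave, then $\mathsf P[|\Phi-\mathsf E\Phi|>s]\le2e^{-\Omega(s/\sqrt{\log n})}$. This follows from Klartag's bound $O(\log n)$ on the Poincaré constant [16].

For (c) only, we also use a theorem of Bizeul and Klartag [4]: if $\xi$ is isotropic and logconcave, and $\Phi$ is nonnegative, convex and positively homogeneous, then
$$\mathsf E\,\Phi(g)\le(\log 2n)^{O(1)}\,\mathsf E\,\Phi(\xi). \tag{7}$$

*Centering and tails.* In case (a), scale the ball to radius $\sqrt n$. In the other cases, translate by the mean of $n$ separate examples.

Since $\mathcal D\le p\nu$, the second moment of $v\cdot(x-x_0)$ under $\mathcal D$ is $O(L)$ in case (b) and $O(L^2)$ in cases (c) and (d), for every unit $v$. So with probability at least $19/20$, the new origin is within $O(\sqrt L)$ or $O(L)$ of $x_0$, respectively.

As $\log(1/\beta)=O(L)$, the tail hypothesis of Lemma 7 then holds with $B=\Theta(\sqrt L)$ in (a) and (b), and with $B=\Theta(L)$ in (c) and (d).

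*Width.* Let $\mu$ be a component with mean $y$, and let $\Omega$ satisfy (6).

In case (a) there is one component. Concentration gives $\mathsf E\,h_\Omega(x)\le B+O(\sqrt L)$. By rotation invariance,
$$\mathsf E\,h_\Omega(x)=\frac{\mathsf E|x|}{\mathsf E|g|}\,\omega(\Omega)\ge\frac12\,\omega(\Omega).$$
So we can take $W=O(\sqrt L)$.

In cases (b) and (c), write $x=y+\Sigma^{1/2}\xi$ with $\xi$ isotropic. A logconcave density on the line with standard deviation $s$ is at most $1/s$ [19]. So (6) forces $|\Sigma^{1/2}v|\le3B$ for all $v\in\Omega$, and Chebyshev's inequality then gives $|v\cdot y|\le7B$. Consequently, the function $\Phi(\xi)=h_\Omega(\Sigma^{1/2}\xi)$ is $3B$-Lipschitz, and it is at most $8B$ with probability at least $\beta/2$.

In case (b), $\xi$ is Gaussian and $\Phi=\sigma h_\Omega$ is also $\sigma$-Lipschitz. Hence $\sigma\,\omega(\Omega)\le8B+O(\sigma\sqrt L)$, and we can take $W=O(\sqrt L/\sigma)$.

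In case (c), concentration gives $\mathsf E\,\Phi(\xi)=O(BL\sqrt{\log n})$. The vector $\Sigma^{1/2}g$ is distributed as $\sigma g$ plus an independent centered vector. So Jensen's inequality gives $\mathsf E\,\Phi(g)\ge\sigma\,\omega(\Omega)$. By (7), we can take $W=O(L^2)(\log 2n)^{O(1)}/\sigma$.

In case (d), Chebyshev's inequality gives $|v\cdot y|\le B+2$ for all $v\in\Omega$. So $h_\Omega(x-y)\le2B+2$ with probability at least $\beta/2$, and concentration gives $\mathsf E\,h_\Omega(x-y)=O(L)$.

Let $\zeta$ be uniform on $\{-1,1\}^n$. We can generate $\mu$ by copying each coordinate from $\zeta$ with probability $2\sigma$, and otherwise drawing it independently with a suitable bias. Then $\mathsf E[x-y\mid\zeta]=2\sigma\zeta$, and Jensen's inequality gives $2\sigma\,\mathsf E\,h_\Omega(\zeta)=O(L)$.

The function $a\mapsto\mathsf E\,h_\Omega(a_1\zeta_1,\dots,a_n\zeta_n)$ is convex, so its maximum on a cube is attained at a vertex. Hence
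$$\omega(\Omega)\le\mathsf E\|g\|_\infty\cdot\mathsf E\,h_\Omega(\zeta),$$
and we can take $W=O(L\sqrt{\log n}/\sigma)$.

*Margin.* In cases (a)–(c), every one-dimensional marginal of $\nu$ has density at most $1/\sigma$, where we take $\sigma=1/2$ in (a). So every target has soft margin $\rho=\sigma\epsilon/(16kp)$. In case (d), Lemma 8 with $\eta=\epsilon/(16kp)$ gives a representation of the target with soft margin $\rho=n^{-O(L/\sigma)}$.

Substituting these values of $B$, $W$ and $\rho$ in Theorem 1 gives the four bounds. $\square$

### 2.6 Open problems

Can the exponent $W^2$ in Theorem 1 be reduced to $W$, up to logarithmic factors? This would match the statistical query lower bound, and would contain the $2^{\tilde O(\sqrt n)}$ bound of [21] as the case $W=\sqrt n$.

Our exponent grows with $\log(1/\epsilon)$. Is there an algorithm for smoothed subgaussian distributions, with $\sigma$ constant, that runs in time $n^{O(\log k)}\mathrm{poly}(1/\epsilon)$?
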